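# WHEN CAN A PLUG-IN PRIOR REPRODUCE HIERARCHICAL BAYES?

Claude

*Autonomous unpublished manuscript*

### Dimension-free bounds on the evidence procedure for factorizing priors

## Abstract

Wolpert and Strauss bounded the error of the evidence procedure from below by the separation between two peaks. Their bound is silent when the peaks are close, and it has no converse. We consider models in which the hyperparameter enters only the prior, the coordinates are independent given the hyperparameter, and the data are no more informative than a copy of the coordinates in which each is erased with probability $r$. The hyperparameter may have any dimension and may enter the prior density in any way.

We prove that the root-mean-square Hellinger error of the posterior, however the hyperparameter is set, is at least a constant times $r\Delta$. Here $\Delta$ measures how far the model is from a choice among countably many distinguishable factorizing priors. When the likelihood also factorizes, "distinguishable" can be taken to mean distinguishable from the data, and the best factorizing plug-in prior has error at most $\sqrt5\,\Delta$. Both bounds are sharp up to absolute constants. For identically distributed coordinates and plug-in priors we add two lower bounds for continuous hyperparameters. One needs no smoothness. The other needs smoothness in one direction, and it covers Gaussian noise on unbounded coordinates.

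> "Empirical Bayes is hierarchical Bayes under cheap approximation."
> – N. Polson, V. Sokolov and D. Zantedeschi, in [15]

> "The accuracy with which a point mass at $\hat\lambda$ approximates $\pi(\lambda\mid Y)$ is thus essentially irrelevant from the standpoint of full Bayes analysis."
> – J. Scott and J. Berger, in [18]

## 1 Introduction

Suppose the prior for an unknown vector $f$ contains a hyperparameter $\gamma$. Hierarchical Bayes integrates $\gamma$ out and reports $P(f\mid D)$, where $D$ is the data. The evidence procedure finds the peak $\gamma^*$ of $P(\gamma\mid D)$ and reports $P(f\mid\gamma^*,D)$.

For which models do the two answers agree? Wolpert and Strauss [19] gave a necessary condition. Let $\gamma$ be a scalar, let $A(f)\ge0$, and let $\Gamma$ be the distance from $\gamma^*$ to the nearest peak of $\int A(f)P(f,\gamma\mid D)\,df$. Their Theorem 4 states that

$$|E(A\mid D)-E(A\mid\gamma^*,D)|\ \ge\ E(A\mid\gamma^*,D)\,[\Gamma P(\gamma^*\mid D)-1].\tag{1}$$

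From this they argued informally that, when the evidence is sharply peaked, the procedure usually recovers the whole posterior only if the likelihood dominates. However, (1) says nothing when $\Gamma P(\gamma^*\mid D)\le1$, and a small $\Gamma$ does not imply a small error.

Later comparisons concern particular classes of models. MacKay [12] gave conditions under which the predictive error is negligible. Scott and Berger [18] exhibited models in which the two posteriors fail to approach each other in Kullback-Leibler divergence. Petrone, Rousseau and Scricciolo [14] proved merging in total variation for regular parametric models, where the likelihood does dominate, and [16] refines this to higher order. Contraction rates in nonparametric models are compared in [17]. For noisy regression with a regular parametric prior, Lee and Deb [10] determined which one-dimensional projections of a plug-in posterior merge with those computed from the true hyperparameter. We know of no earlier characterization of the models in which a plug-in posterior can be accurate although the data are noisy.

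We first describe the setting and examine a Gaussian case in which (1) misses almost all of the error. We then prove the main result, Theorem 1. For factorizing conditional priors, under an erasure condition on the likelihood, it bounds the error of every plug-in rule from below, and it has a converse when the likelihood factorizes too. Its constants depend neither on the number of coordinates nor on the family of priors. We finish with two results on continuous hyperparameters in identically distributed models.

The common theme is that in these noisy models a plug-in can reproduce the whole posterior only if learning the hyperparameter amounts to selecting one of a discrete set of clearly distinguishable priors. Decompositions into nearly product measures are known in other settings, notably from Austin [1]. They use a normalized transportation distance, which is too weak to see the errors studied here, and they do not make the components distinguishable.

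The scope differs from that of (1), which holds for each data set without any factorization. Except in Theorem 3(a), our errors are averaged over data drawn from the hierarchical model. They concern the full posterior, so low-dimensional marginals may be more accurate. Our lower bounds apply to the evidence procedure itself. The converse concerns the best factorizing plug-in prior, which need not belong to the original family.

## 2 What is being compared?

Write $f=(f_1,\dots,f_N)$. Let $f_B$ denote the coordinates in a set $B$, and $f_{-B}$ the others. All spaces are standard Borel, and densities are jointly measurable and taken with respect to fixed $\sigma$-finite measures. The hyperparameter has an arbitrary proper prior, the likelihood $L(D\mid f)$ does not involve it, and

$$P(f\mid\gamma)=G_\gamma(f)=\prod_iG_{\gamma,i}(f_i).$$

A *product prior* is any probability density that factorizes in this way. The likelihood *factorizes* if $L(D\mid f)=\prod_iL_i(D_i\mid f_i)$.

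A *plug-in rule* measurably assigns a product prior $\hat G$ to each $D$ and reports $Q_D(f)\propto L(D\mid f)\hat G(f)$. Every version of the evidence procedure is such a rule. If $Q_D$ cannot be normalized, we make it a point mass outside the space of $f$, so that its error is maximal.

Let $H^2(p,q)=1-\int\sqrt{pq}=\frac12\|\sqrt p-\sqrt q\|^2$ be the squared Hellinger distance, and let TV be the total variation distance. We measure error by

$$h^2=E\,H^2\big(P(\cdot\mid D),Q_D\big),\qquad \delta(D)=\mathrm{TV}\big(P(\cdot\mid D),Q_D\big).$$

Thus $\delta(D)$ is the error of [19], maximized over $0\le A\le1$. Since $H^2\le\mathrm{TV}\le\sqrt2H$, we have $h^2\le E\delta\le\sqrt2\,h$.

Next we make precise the statement that the likelihood does not dominate. The *erasure condition* holds with rate $r\in(0,1]$ if

$$L(D\mid f)=\sum_{M\subseteq\{1,\dots,N\}}r^{|M|}(1-r)^{N-|M|}L_M(D\mid f),\tag{2}$$

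where each $L_M(\cdot\mid f)$ is a probability density that does not depend on $f_M$. In words, the data could be simulated after erasing each coordinate independently with probability $r$. In the weaker *rounding condition*, the range of each coordinate is divided into countably many bins, and $L_M$ may also depend on the bins of the coordinates in $M$.

Nothing need actually be erased. A factorizing likelihood satisfies the erasure condition if $L_i(\cdot\mid x)\ge r\nu_i$ for all $x$, for some probability densities $\nu_i$. (Write $L_i=r\nu_i+(1-r)L_i'$ and expand.) For Gaussian noise of variance $\sigma^2$ on coordinates in $[-b,b]$, this gives $r=2\Phi(-b/\sigma)$, with $\Phi$ the normal distribution function. For unbounded coordinates the rounding condition holds with the same $r$ and bins of length $2b$.

Both conditions survive further random processing of the data. They therefore extend to $D=Kf+\text{Gaussian noise}$, for any matrix $K\neq0$, with $\sigma$ replaced by $s=\sigma/\|K\|$. Indeed, one can add noise of variance $s^2$ to $f$, apply $K$, and add noise of covariance $\sigma^2\mathrm{Id}-s^2KK^T$.

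Finally we define the quantity that controls the error. A *labelling* is a measurable map $\Lambda=\Lambda(\gamma)$ into a countable set of product priors. It divides the hyperparameter space into cells and names one product prior for each. For $W=f$ or $W=D$, put

$$\Delta_W^2=\inf_{\Lambda,\psi}\Big\{E\,H^2\big(P(f\mid\Lambda),\Lambda\big)+\Pr[\psi(W)\ne\Lambda]\Big\},\tag{3}$$

where $\psi$ ranges over measurable decoders. The first term asks that the mixture over each cell look like a single product prior. The second asks that $W$ reveal the cell. Since $D$ is generated from $f$ alone, $\Delta_f\le\Delta_D\le1$.

Here is the intuition for why a small error should force a small $\Delta$. Under a plug-in posterior, the erased coordinates are fresh draws from the estimated prior. If that posterior is accurate, we can replace all the coordinates by fresh draws, one block at a time, and hardly change the estimate. The estimate then fluctuates much less than sampling noise ordinarily permits. This is possible only if its likely values are isolated from one another.

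## 3 A Gaussian case

Let $\gamma$ be standard normal, and let the $f_i$ be normal with mean $\gamma$ and variance 1. Fix $r\le\frac12$. Each $D_i$ is blank with probability $r$, and otherwise is normal with mean $f_i$ and variance $r$.

If $n$ entries are not blank, $P(\gamma\mid D)$ is normal with mean $\gamma^*$ and variance $\tau^2=(1+n/(1+r))^{-1}$. Also $P(\gamma\mid f)$ is normal with mean $\gamma_f=\sum_i f_i/(N+1)$ and variance $1/(N+1)$. The ratio of these variances, $\rho=(N+1)\tau^2$, tends to $(1+r)/(1-r)$ as $N\to\infty$.

Under the true posterior, $\gamma_f-\gamma^*$ is centered normal with variance $\tau^2(1-1/\rho)$. By Bayes' theorem,

$$\frac{P(f\mid\gamma^*,D)}{P(f\mid D)}=\frac{P(\gamma^*\mid f)}{P(\gamma^*\mid D)}.$$

This ratio depends on $f$ only through $\gamma_f$, and reweighting by it divides the variance of $\gamma_f$ by $\rho$. So $\delta(D)$ tends to the distance between two centered normals with variance ratio $(1+r)/(1-r)$, which is of order $r$.

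Now apply (1) to the posterior density at $f$, for which $\Gamma=|\gamma_f-\gamma^*|$. The bound is positive only when $\Gamma>\sqrt{2\pi}\,\tau$. Under either posterior, $(\gamma_f-\gamma^*)/\tau$ has limiting variance at most $2r$. Integrating (1) over $f$ therefore certifies an error of only $O(e^{-\pi/(2r)})$.

For small $r$, nearly all of the error comes from vectors $f$ whose peaks are close. Theorem 3 below recovers the correct order $r$, and it does so for every way of choosing $\gamma$.

## 4 Formal bounds on the plug-in error

We begin with three lemmas, then prove the main theorem, and then show that it is sharp. The symbol $\lesssim$ hides only absolute constants.

We use the standard facts that $H$ is a metric, that it does not increase under a common random map, and that $H^2$ is subadditive over products. Also, $q\le2p+2(\sqrt q-\sqrt p)^2$ gives

$$E_q\,u\le2E_p\,u+4bH^2(p,q)\qquad\text{whenever }0\le u\le b.\tag{4}$$

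The first lemma is standard [5, Lemma A.5]. The second is a truncated form of the Hellinger chain rule of [6] and [4, Lemma D.2]; bounds of this kind go back to [7]. We include both proofs.

**Lemma 1:** If $p$ and $q$ are laws of a pair $(U,V)$, then $E_pH^2(p_{V|U},q_{V|U})\le4H^2(p,q)$, for any version of $q_{V|U}$.

**Proof:** The left side is $H^2(p,\,p_Uq_{V|U})$. Also $H(q,\,p_Uq_{V|U})=H(q_U,p_U)\le H(p,q)$. Apply the triangle inequality. QED.

**Lemma 2:** Let $p$ and $q$ be laws of a finite or infinite sequence. Let $p_k,q_k$ be their conditional laws for term $k$ given the earlier terms, and let $d_k=H^2(p_k,q_k)$. Then

$$H^2(p,q)\le12\,E_p\min\Big(1,\sum_kd_k\Big).$$

**Proof:** Hellinger distances of initial segments converge to that of the whole sequence, so we may assume a finite length $n$. Work under $p$, and let $s=E\min(1,\sum d_k)$. Put $Z_k=\prod_{j\le k}\sqrt{q_j/p_j}$. Given the past, $Z_k$ has mean $Z_{k-1}(1-d_k)$ and second moment at most $Z_{k-1}^2$.

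Let $\tau$ be the first $k$ for which $k=n$, or $Z_k>2$, or $d_1+\dots+d_{k+1}>1$. This is a stopping time, and

$$1-EZ_\tau=E\sum_{k\le\tau}Z_{k-1}d_k\le2s,\qquad E(Z_\tau-1)^2\le2-2EZ_\tau\le4s.$$

If $Z_\tau>2$, then $Z_\tau\le2(Z_\tau-1)^2$. If $\tau<n$ and $Z_\tau\le2$, then $\sum d_k>1$. Hence $E[Z_\tau;\tau<n]\le8s+2s$, and

$$1-H^2(p,q)=EZ_n\ge E[Z_\tau;\tau=n]\ge1-12s.$$

QED.

Under (2), we regard $M$ as a random set independent of $(\gamma,f)$, with $D$ drawn from $L_M$.

**Lemma 3:** Assume the erasure condition. Let $B\subseteq M$ be chosen by a random mechanism that looks only at $M$, and let $\hat G_B$ be the marginal of the plug-in prior on $B$. Then

$$E\,H^2\big(P(f_B\mid f_{-B}),\hat G_B\big)\le4h^2.$$

**Proof:** We prove the inequality conditionally on $D$. It is trivial if $Q_D$ cannot be normalized. Otherwise extend both $P(\cdot\mid D)$ and $Q_D$ to $(f,M,B)$, using the true conditional law of $(M,B)$ given $(f,D)$. This does not increase their distance. The extended laws are proportional to

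$$P(f)\Pr(M,B)L_M(D\mid f)\quad\text{and}\quad\hat G(f)\Pr(M,B)L_M(D\mid f).$$

In each, only the first factor involves $f_B$. So the laws of $f_B$ given $(M,B,f_{-B})$ are $P(f_B\mid f_{-B})$ and $\hat G_B$. Apply Lemma 1. QED.

**Theorem 1:** There is an absolute constant $C$ such that the following hold for every $N$ and every model of the form given in section 2.

(a) Under the erasure condition with rate $r$, every plug-in rule has $h\ge r\Delta_f/C$.

(b) If in addition the likelihood factorizes, every plug-in rule has $h\ge r\Delta_D/C$.

(c) For any likelihood, the infimum of $h$ over plug-in rules is at most $\sqrt5\,\Delta_D$.

In particular, under the hypotheses of (b),

$$\frac rC\,\Delta_D\ \le\ \inf_{\text{rules}}h\ \le\ \sqrt5\,\Delta_D.$$

**Proof:** We start with (c). Fix $\Lambda$ and $\psi$, where we may assume that $\psi$ takes values in the range of $\Lambda$. Let $a^2$ and $b^2$ be the two terms in (3). The law of $(\Lambda,f,D)$ is within $a$ of the law obtained by drawing $f$ from $\Lambda$. By Lemma 1, $P(f\mid\Lambda,D)$ is within $2a$, in root mean square, of the posterior computed from the prior $\Lambda$. Replacing that prior by $\psi(D)$ costs at most $b$. After marginalizing out $\Lambda$, the rule $\hat G=\psi(D)$ has $h\le2a+b\le\sqrt{5(a^2+b^2)}$.

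For (a) and (b), put $J=\lceil2/r\rceil\le3/r$ and fix any $\eta>Jh$. It suffices to show that the relevant $\Delta^2$ is $\lesssim\eta^2$.

*Step 1: an estimate of the prior that barely depends on any one block.* For a fixed set $B$, let

$$e(B)^2=E\inf_GH^2\big(P(f_B\mid f_{-B}),G\big),$$

where $G$ ranges over product densities on $B$. A random set containing each index independently with probability at most $r$ can be obtained by thinning $M$. For such a set, Lemma 3 gives $E\,e(B)^2\le4h^2$.

Assign the indices independently and uniformly to blocks $B_1,\dots,B_J$. (Random blocks are also used in testing quantum product states [2].) The preceding bound applies to each $B_k$ and each $B_k\cup B_l$. So we can fix a partition with

$$\sum_{k,l}\big[e(B_k)^2+e(B_k\cup B_l)^2\big]\le8J^2h^2<8\eta^2.$$

Choose near-minimizing product densities $G_{kl}$ on $B_k\cup B_l$, each a function of the coordinates outside $B_k\cup B_l$. Choosing from a countable dense set makes these functions measurable. We can arrange that their root-mean-square errors $e_{kl}$ satisfy $\sum_{k,l}(e_{kk}^2+e_{kl}^2)\le8\eta^2$.

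Write $T_k=P(f_{B_k}\mid f_{-B_k})$ and $G_k=G_{kk}$. Let $G_k^{(l)}$ be the marginal of $G_{kl}$ on $B_k$. For $l\ne k$, conditioning on $f_{B_l}$ in Lemma 1 gives $EH^2(T_k,G_k^{(l)})\le4e_{kl}^2$. Hence, for all $k$ and $l$,

$$EH^2(G_k,G_k^{(l)})\le(e_{kk}+2e_{kl})^2.$$

Define two functions of $f$, with values in the direct sum of the $L^2$ spaces of the blocks:

$$F=\big(\sqrt{G_k}\big)_{k\le J},\qquad F^{(l)}=\Big(\sqrt{G_k^{(l)}}\Big)_{k\le J}.$$

Then $F^{(l)}$ does not depend on $f_{B_l}$, we have $\|F-F^{(l)}\|^2\le2J$ everywhere, and

$$\sum_kEH^2(T_k,G_k)\lesssim\eta^2,\qquad\sum_lE\|F-F^{(l)}\|^2\lesssim\eta^2.\tag{5}$$

Our estimate is the product prior $\tilde G(f)=\bigotimes_kG_k(f)$. Here and below, the argument $f$ is the vector from which the density is constructed. By subadditivity,

$$H^2\big(\tilde G(f),\tilde G(f')\big)\le\tfrac12\|F(f)-F(f')\|^2.\tag{6}$$

*Step 2: replacing every block.* Draw $f^0$ from $P(f)$. For $l=1,\dots,J$, obtain $f^l$ from $f^{l-1}$ by redrawing block $B_l$ from $T_l$. Every $f^l$ has law $P(f)$.

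For a bounded Hilbert-valued function $V$, put $v_l(V)=E\|V-E(V\mid f_{-B_l})\|^2$. We claim that for every $k\le J$,

$$E\|V(f^k)-V(f^0)\|^2\le4\sum_lv_l(V).\tag{7}$$

We use the forward-backward martingale device of [11, 13]. Let $\bar V_l$ be $E(V\mid f_{-B_l})$, evaluated at the coordinates that $f^{l-1}$ and $f^l$ share. Then

$$V(f^k)-V(f^0)=\sum_{l\le k}\big(V(f^l)-\bar V_l\big)-\sum_{l\le k}\big(V(f^{l-1})-\bar V_l\big).$$

Given the shared coordinates, $f^{l-1}$ and $f^l$ are independent and identically distributed. So term $l$ of the first sum has mean zero given $f^0,\dots,f^{l-1}$, and term $l$ of the second has mean zero given $f^l,\dots,f^J$. Each sum therefore has orthogonal terms, with mean squares $v_l(V)$. This proves (7).

By (5), $\sum_{k,l}v_l(\sqrt{G_k})=\sum_lv_l(F)\lesssim\eta^2$. Apply (7) to $F$, and separately to each $\sqrt{G_k}$. This gives

$$EH^2\big(\tilde G(f^J),\tilde G(f^0)\big)\lesssim\eta^2,\qquad\sum_kEH^2\big(G_k(f^{k-1}),G_k(f^0)\big)\lesssim\eta^2.\tag{8}$$

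Given $f^0$, the blocks of $f^J$ are drawn successively from $T_k(f^{k-1})$. Drawing them from $G_k(f^0)$ instead would produce a sample from $\tilde G(f^0)$. Lemma 2, together with (5) and (8), yields

$$EH^2\big(\mathrm{Law}(f^J\mid f^0),\tilde G(f^0)\big)\lesssim\eta^2.\tag{9}$$

*Step 3: the estimates form isolated clusters.* For a product prior $G$, let $R(G)$ be the mean of $H^2(\tilde G(f),G)$ when $f$ is drawn from $G$. By (4), (8) and (9),

$$E\,R(\tilde G(f))\lesssim\eta^2.\tag{10}$$

Suppose $H(G,G')\le\frac12$. Then $\int\min(G,G')\ge1-\frac{\sqrt2}2>\frac14$. Integrating

$$H^2(G,G')\le2H^2(\tilde G(f),G)+2H^2(\tilde G(f),G')$$

against $\min(G,G')$ gives

$$H^2(G,G')\le8\big(R(G)+R(G')\big).\tag{11}$$

Call $G$ *stable* if $R(G)\le2^{-10}$. If no product prior is stable, (10) gives $\eta\gtrsim1$ and there is nothing to prove. By (11), the distance between two stable priors is either at most $\frac18$ or more than $\frac12$. Being within $\frac18$ is therefore an equivalence relation on stable priors. By separability it has countably many classes.

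In each class choose a *center* whose $R$ is within $\eta^2$ of the infimum over the class. For any product prior $G$, let $[G]$ be the center within $\frac18$ of $G$ if there is one, and a fixed center otherwise. For stable $G$, (11) gives $H^2(G,[G])\le16R(G)+8\eta^2$. For other $G$ we have $H^2(G,[G])\le1\le2^{10}R(G)$. So $\varphi(f)=[\tilde G(f)]$ satisfies

$$EH^2\big(\tilde G(f),\varphi(f)\big)\lesssim\eta^2.\tag{12}$$

Distinct centers are more than $\frac12$ apart. Hence, for all $f$ and $f'$,

$$\mathbf 1\{\varphi(f)\ne\varphi(f')\}\lesssim H^2(\varphi(f),\tilde G(f))+H^2(\tilde G(f),\tilde G(f'))+H^2(\tilde G(f'),\varphi(f')).\tag{13}$$

Let $\Pi$ be the law of a pair consisting of a center, distributed as $\varphi(f)$, and a sample from that center. By (9) and (12), the law of $(\varphi(f^0),f^J)$ is within $O(\eta)$ of $\Pi$. By (8), (12) and (13), $\Pr[\varphi(f^0)\ne\varphi(f^J)]\lesssim\eta^2$. Since $H^2\le\mathrm{TV}$ and $f^J$ has law $P(f)$,

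$$H^2\big(\mathrm{Law}(\varphi(f),f),\Pi\big)\lesssim\eta^2.\tag{14}$$

*Step 4: the hyperparameter and the data determine the cluster.* Let $W$ be $\gamma$ or, in case (b), $D$. There is a product density $Q_W$ with $EH^2(P(f\mid W),Q_W)\le h^2$. For $W=\gamma$ take $G_\gamma$. For $W=D$ take the plug-in posterior, or any product density where that cannot be normalized.

Use primes for the law under which $W$ has its true distribution and $f$ is drawn from $Q_W$. By (4), (5) and (12),

$$\sum_lE'\|F-F^{(l)}\|^2\lesssim\eta^2+J^2h^2\lesssim\eta^2,\qquad E'H^2(\tilde G(f),\varphi(f))\lesssim\eta^2.$$

Under this law the blocks are independent given $W$. The Efron-Stein inequality [3], applied to each coordinate of $F$ in an orthonormal basis, gives

$$E'\|F-E'(F\mid W)\|^2\le\sum_lE'\|F-F^{(l)}\|^2.$$

By (6) and (13), two independent draws from $Q_W$ therefore receive different centers with probability $\lesssim\eta^2$, on average over $W$.

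Let $\psi_W$ be the most probable value of $\varphi(f)$ under $Q_W$. It is a function of $W$. Since $1-\max_jp_j\le1-\sum_jp_j^2$ for any probability vector, $\Pr'[\varphi(f)\ne\psi_W]\lesssim\eta^2$. By (4), the same holds under the true law.

Take the labelling $\Lambda=\psi_\gamma$. It agrees with $\varphi(f)$ outside an event of probability $O(\eta^2)$, so (14) also holds for $(\Lambda,f)$. Lemma 1 then gives $EH^2(P(f\mid\Lambda),\Lambda)\lesssim\eta^2$. The decoder $\varphi$ shows that $\Delta_f^2\lesssim\eta^2$. In case (b), the decoder $\psi_D$ shows that $\Delta_D^2\lesssim\eta^2$. QED.

Neither end of the two-sided bound can be improved by more than a constant. To see this, let $f_1,f_2$ be Bernoulli with mean $\gamma$. Report each exactly with probability $1-r$, and as a blank otherwise.

First let $\gamma$ be uniform on $\{\frac14,\frac34\}$. Unless both entries are blank, some product prior gives the exact posterior, so $\inf h\le r$. A constant labelling pays a fixed positive amount in the first term of (3), because $f_1$ and $f_2$ are correlated. A nonconstant labelling pays a fixed positive amount in the second, because $f$ does not determine $\gamma$. Thus $\Delta_D\ge\Delta_f\gtrsim1$, and the factor $r$ in (a) and (b) is needed.

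Now let $\gamma$ be uniform on $\{0,1\}$. Labelling by $\gamma$ gives $\Delta_D\le r$. When both entries are blank, every rule has error bounded away from zero, so $h\gtrsim r\ge\Delta_D$. Hence (c) is also sharp up to a constant, for every $r$.

The lower bounds extend to unbounded coordinates in the following conditional form.

**Corollary:** Assume the rounding condition with rate $r$, and let $Y$ list the bins of all the coordinates. Let $\Delta_W(y)$ be (3) for the model conditioned on $Y=y$. Then every plug-in rule has $h^2\gtrsim r^2E\Delta_f(Y)^2$. If the likelihood factorizes, $h^2\gtrsim r^2E\Delta_D(Y)^2$.

**Proof:** Conditioning on $Y=y$ preserves product priors, turns a plug-in rule into a plug-in rule, and turns the rounding condition into the erasure condition. By Lemma 1, the conditioned rules have average squared error at most $4h^2$. Apply Theorem 1 for each $y$. QED.

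## 5 Variations for continuous hyperparameters

Theorem 1 concerns one value of $N$. We now ask whether a fixed continuous hyperparameter can keep looking discrete as $N$ grows. Throughout this section, $f_1,f_2,\dots$ are independent with a common density $g_\gamma$ given $\gamma$, and the prior on $\gamma$ does not change with $N$. Plug-in priors have the form $\hat g^N$, the product of $N$ copies of a density $\hat g$. This density need not belong to the family.

The first result assumes no smoothness.

**Theorem 2:** Suppose the law of the random density $g_\gamma$ is not purely atomic. For each $N$, take any likelihood satisfying the erasure condition with a fixed rate $r$, and any rule of the above form, with error $h_N$. Then $\sum_Nh_N^2/N=\infty$.

**Proof:** Let $T(n,k)$ be the law of $f_{n+1},\dots,f_{n+k}$ given $f_1,\dots,f_n$. Put $m=\lfloor rN/2\rfloor$. With probability at least $\frac12$, we have $|M|\ge m$. On that event let $B$ be the first $m$ indices in $M$, and otherwise let $B$ be empty. By Lemma 3 and exchangeability, there is a density $\tilde g_N$, depending only on $f_1,\dots,f_{N-m}$, with

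$$EH^2\big(T(N-m,m),\tilde g_N^{\,m}\big)\le\epsilon_N^2:=8h_N^2+1/N.$$

Lemma 1 gives

$$EH^2\big(T(n,k),\tilde g_N^{\,k}\big)\le4\epsilon_N^2\qquad\text{if }N-m\le n\text{ and }n+k\le N.\tag{15}$$

Suppose that the sum in the theorem is finite, so that $\sum\epsilon_N^2/N<\infty$. Define

$$n_0=\lceil12/r\rceil,\qquad k_j=\lfloor rn_j/12\rfloor,\qquad n_{j+1}=n_j+k_j.$$

Then $rn_j/24\le k_j\le rn_j/12$, so both sequences grow geometrically. Let $N_j$ minimize $\epsilon_N$ over $n_{j+2}\le N<n_{j+3}$. The sum of $1/N$ over each such range is at least $r/26$, so $\sum_j\epsilon_{N_j}^2<\infty$.

Write $q_j=\tilde g_{N_j}$ and $U_j=T(n_j,k_j)$. Since $N_j-n_j\le rN_j/4\le\lfloor rN_j/2\rfloor$, inequality (15) with $N=N_j$ applies to both $U_j$ and $U_{j+1}$. Almost surely, therefore,

$$\sum_jH^2(U_j,q_j^{k_j})<\infty,\qquad\sum_jH^2(U_{j+1},q_j^{k_{j+1}})<\infty.\tag{16}$$

The triangle inequality and the bound $H^2(p^k,q^k)\ge1-e^{-kH^2(p,q)}$ show that $x_j=\sqrt{k_j}\,H(q_j,q_{j+1})$ is square-summable. In particular, $q_j$ converges in $H$. By (16), the first marginal of $U_j$ has the same limit. That marginal is $E(g_\gamma\mid f_1,\dots,f_{n_j})$. By martingale convergence and the law of large numbers, it converges to $g_\gamma$ on every set of a countable generating algebra. So $q_j\to g_\gamma$, and

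$$\sqrt{k_j}\,H(q_j,g_\gamma)\le\sum_{i\ge j}\sqrt{k_j/k_i}\;x_i.$$

The right side is square-summable by Young's convolution inequality. With (16), this shows that $d_j=H^2(U_j,g_\gamma^{k_j})$ is almost surely summable.

We finish in the manner of Kakutani's dichotomy [8]. Apply Lemma 2 to the successive blocks, conditionally on $\gamma$ and $f_1,\dots,f_{n_j}$:

$$EH^2\big(g_\gamma^\infty,T(n_j,\infty)\big)\le12\,E\min\Big(1,\sum_{i\ge j}d_i\Big)\longrightarrow0.$$

With positive probability, $g_\gamma$ is not an atom of its prior law. It is then not an atom of its posterior law either, since that law is absolutely continuous with respect to the prior. The sequences with limiting frequencies $g_\gamma$ then have probability one under $g_\gamma^\infty$ and zero under $T(n_j,\infty)$. So the distance equals 1 on an event of fixed positive probability, a contradiction. QED.

Thus $h_N=O((\log N)^{-a})$ is impossible for $a>\frac12$. The value $a=\frac12$ can occur. Let $\gamma=(\xi_2,\xi_3,\dots)$ consist of independent bits with $\Pr[\xi_j=1]=1/j$. This law has no atoms. Let $g_\gamma$ put mass $\xi_j2^{-j}$ at $j$ and the remaining mass at 0. Report each coordinate exactly or as a blank, with equal probability.

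For $2^n\le N<2^{n+1}$, label $\gamma$ by the prior in which the bits beyond $n$ are set to zero. For $j\le n$, decode $\xi_j$ as 1 exactly when $j$ is observed. The two terms in (3) are at most

$$N\sum_{j>n}\frac{2^{-j}}j\qquad\text{and}\qquad\sum_{j\le n}\frac{\exp(-N2^{-j-1})}j.$$

Both are $O(1/n)$. The proof of Theorem 1(c) then gives a rule of the required form with $h_N^2=O(1/\log N)$.

One smooth direction in the hyperparameter can exclude even this slow convergence. For the last theorem, assume only the rounding condition, with a fixed rate $r$ and the same bins for all coordinates and all $N$. Let $S$ be a bin with $\int_Sg_\gamma\ge\kappa>0$ for every $\gamma$. Write $g_\gamma^S$ for $g_\gamma$ conditioned on $S$, and take $N$ large enough that $m=\lfloor r\kappa N/4\rfloor\ge1$.

**Theorem 3:** Under these assumptions, the following hold for every rule of the form $\hat g^N$.

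(a) Let $\Psi$ be a measurable complex function on $S^m$ with $|\Psi|\le1$, and let $\chi(\gamma)$ be its mean under $(g_\gamma^S)^m$. For almost every $D$,

$$\delta(D)\ge\tfrac16\mathrm{Var}(\chi(\gamma)\mid D)-\omega(D),$$

where $\omega\ge0$ depends on neither the rule nor $\Psi$, and $E\omega\le e^{-r\kappa N/8}$.

(b) Suppose $\gamma=(t,\xi)$, where $\xi$ is arbitrary, and $t$ lies in an open interval and has a Lebesgue prior density given $\xi$. Suppose $H^2(g_{t,\xi},g_{t',\xi})\le I(t-t')^2$ for a constant $I>0$. Let $u$ be a real function with $|u|\le1$ whose mean $\theta(\gamma)$ under $g_\gamma^S$ is differentiable in $t$. Then

$$\liminf_{N\to\infty}E\delta\ \gtrsim\ \frac{r\kappa}{I}\,E(\partial_t\theta)^2.$$

**Proof:** (a) We may assume that $Q_D$ can be normalized. Adjoin $M$ to both posteriors as in Lemma 3. Put $M'=\{i\in M:f_i\in S\}$ and $\omega(D)=\Pr[|M'|<2m\mid D]$. Given $\gamma$, the size of $M'$ is binomial with mean at least $r\kappa N$. Chernoff's bound gives the claim about $E\omega$.

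Given $D$, $M$ and the bins of the coordinates in $M$, the coordinates in $M'$ are independent with density $\hat g^S$ under the plug-in law. Under the true law, given $\gamma$ as well, they are independent with density $g_\gamma^S$. (If $\hat g$ gives $S$ no mass, choose $\hat g^S$ arbitrarily.)

Let $(V_1,V_2)\in S^m\times S^m$ list the first $2m$ of these coordinates. If there are fewer than $2m$, draw the list afresh from $\hat g^S$ or $g_\gamma^S$ respectively. Given $D$, the two laws of the list are

$$(\hat g^S)^{2m}\qquad\text{and}\qquad\int(g_\gamma^S)^{2m}\,P(d\gamma\mid D),$$

and their total variation distance is at most $\delta+\omega$.

Consider $\mathrm{Re}\,E[\Psi(V_1)\overline{\Psi(V_2)}]-|E\Psi(V_1)|^2$. It equals zero under the first law and $\mathrm{Var}(\chi\mid D)$ under the second. Between the two laws, its first term changes by at most $2(\delta+\omega)$ and its second by at most $4(\delta+\omega)$. This proves (a).

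(b) Take $\Psi(x)=\exp\big(i\sum_{j\le m}u(x_j)/\sqrt m\big)$. A Taylor expansion gives, uniformly in $\gamma$,

$$\chi(\gamma)=\exp\big(i\sqrt m\,\theta(\gamma)-v(\gamma)/2\big)+O(m^{-1/2}),$$

where $v(\gamma)\le1$ is the variance of $u$ under $g_\gamma^S$.

Put $s=1/(4\sqrt{IN})$, and suppress $\xi$ from the notation. Then $\sqrt m\,(\theta(t+s)-\theta(t))$ tends to $w=\sqrt{r\kappa/I}\;\partial_t\theta/8$. Lemma 1 gives $\kappa H^2(g_t^S,g_{t'}^S)\le4I(t-t')^2$. Hence $|\partial_t\theta|\le4\sqrt{2I/\kappa}$, and so $|w|\le1$. It follows that

$$\liminf_N|\chi(t+s)-\chi(t)|^2\ge4e^{-1}\sin^2(w/2)\ge w^2/4.$$

We now use Le Cam's two-point argument [9]. The laws of $D$ under $t$ and $t+s$ are within Hellinger distance $\frac14$, so they share mass at least $\frac12$. For any estimate of $\chi$, the mean squared errors at these two points therefore sum to at least $\frac14|\chi(t+s)-\chi(t)|^2$.

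Apply this to the estimate $E(\chi\mid D)$. With $\pi$ the density of $t$ given $\xi$, extended by zero outside its interval,

$$E\,\mathrm{Var}(\chi\mid D)\ge\frac18E_\xi\int\min\big(\pi(t),\pi(t+s)\big)\,|\chi(t+s)-\chi(t)|^2\,dt.$$

Translation is continuous in $L^1$ and $|\chi|\le1$. So Fatou's lemma shows that the lower limit of the right side is at least $Ew^2/32$. Combine this with (a). QED.

In the model of section 3, take $S=\mathbb R$, $\kappa=1$, $I=\frac18$ and $u(x)=\mathrm{sign}\,x$. Theorem 3 gives $\liminf E\delta\gtrsim r$. This is the true order of the error there, whereas integrating (1) gave $O(e^{-\pi/(2r)})$.

Theorem 3 also covers the Gaussian model of [19], in which $g_\alpha(x)\propto e^{-\alpha x^2}$, provided the range of $\alpha$ is bounded away from zero and infinity. Take $S=[-1,1)$ and $u(x)=x^2$ on $S$. Then $\partial_\alpha\theta$ is minus the variance of $x^2$ under $g_\alpha^S$, which is not zero. So at any fixed noise level, the expected error stays bounded away from zero however $\alpha$ is chosen. The same holds if the data are blurred by any matrices of uniformly bounded operator norm.
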